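# Revealing Worker Reliability in Crowdsensing Applications: An Elementary Proof of Convergence and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Crowdsensing platforms can estimate a worker's reliability by a weighted average of her feedback ratings. Xie and Lui showed that this average converges almost surely to the true reliability, although it influences both her choice of tasks and the ratings she receives. Their theorem assumes bounded ratings, monotone and smooth behavior functions, and preset normalized weights that are square summable but not summable. This paper gives a short, self-contained proof of that theorem at full strength. The proof consists of two telescoping sums: *(1) squaring the estimation error shows that a weighted series of losses has finite mean; (2) squaring the loss bounds it, on every sample path, by a tail of the same series.* It uses no martingale convergence theorem, maximal inequality, differential equation or analysis of excursions. Under the same assumptions, the method also tolerates misbehaving ratings whose total weighted distortion is almost surely finite.

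**Index Terms**—Crowdsensing, worker reliability, feedback rating, almost sure convergence, elementary proof

## 1 Introduction

Crowdsensing platforms obtain measurements, such as air quality readings, from workers who carry mobile devices. Some workers deliver much better data than others, and the platform does not know in advance which ones. Xie and Lui [1] proposed that requesters rate each submission and that the platform publish a weighted average of each worker's ratings as her reliability score.

However, a published score affects the ratings that follow it. The worker consults it when choosing tasks, and requesters consult it when judging her data. The following example illustrates this loop.

**Example 1 (Biased feedback).** Ratings lie in $[0,1]$, and a worker of true reliability $0.6$ has a score of $0.8$. She attempts tasks that are too hard, and her expected data quality drops to $0.55$. A requester who puts weight $0.8$ on the score and $0.2$ on the data gives an expected rating of $0.8\times0.8+0.2\times0.55=0.75$. This rating is too generous, but it is below the current score. On average, the score therefore moves toward the truth.

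The main theorem of [1] says that such corrections reveal the true reliability with probability one. The difficulty is *to pass from a correction on average to convergence of almost every path*. The derivation in [1] relies on stochastic approximation theory [2], and the classical proofs in that theory rely on martingale convergence [3], [4], [5], [6]. The most elementary earlier route that we know, that of Li and Orabona [7], relies instead on a lemma about real sequences [8], [9], which is proved in [9] by an analysis of excursions. The next example shows the feature of rating systems that lets us avoid both.

**Example 2 (Slow movement).** Suppose the score in Example 1 is the plain average of 100 ratings. Even if every later rating is $0$, it takes 15 more ratings to bring the score down to $0.7$. A large error cannot disappear quickly.

We turn this observation into one algebraic inequality. We ask: *(1) How little is needed to prove that the score converges? (2) Does the same argument survive misbehaving ratings?* Our contributions are:

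- We prove Theorem 1 of [1], under no additional assumption, from elementary properties of expectation and two telescoping sums.
- We replace the excursion argument by a tail inequality for nonnegative sequences that decrease slowly (Lemma 3). Its proof takes three lines, and it implies the lemma of [8], [9].
- Under the same assumptions, we show that convergence survives adaptive misbehaving ratings whose total weighted distortion is almost surely finite. This includes Theorem 3 of [1].

The finite-sample bound for linear models in [1, Theorem 2] is a separate result, which we do not revisit.

Section 2 recalls the model and Section 3 states the results. Section 4 compares our argument with earlier proofs, and Section 5 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B treats misbehaving ratings.

## 2 System Model

We recall the model of [1], beginning with the score and then turning to the behavior of workers and requesters.

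### 2.1 The Baseline Model

**Worker Reliability.** Fix a worker with skill $s\in\mathcal S\triangleq[0,s_{\max}]$. On tasks with skill requirement $u\in\mathcal S$, her expected data quality is $f(s,u)\in\mathcal M\triangleq[0,M]$, which is non-increasing in $u$. If she knew her skill, she would choose tasks with requirement $v\in\mathcal S$. Her reliability is $\theta\triangleq f(s,v)$.

**Ratings and Their Aggregation.** She receives ratings $R_1,R_2,\ldots\in\mathcal M$, and $\mathcal H_i$ denotes the $\sigma$-field generated by the first $i$ of them. The platform fixes weights $\alpha_j\ge0$, with $\alpha_1>0$, and publishes the score

$$\Theta_i\triangleq\frac{\sum_{j=1}^i\alpha_jR_j}{\sum_{j=1}^i\alpha_j}\in\mathcal M.$$

Let $a_i\triangleq\alpha_i/\sum_{j=1}^i\alpha_j$ be the normalized weight, written $\tilde\alpha_i$ in [1]. Then $a_1=1$, $0\le a_i\le1$, and

$$\Theta_{i+1}=\Theta_i-a_{i+1}(\Theta_i-R_{i+1}).\tag{1}$$

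Since scores and ratings lie in $\mathcal M$, every path satisfies

$$|\Theta_{i+1}-\Theta_i|\le Ma_{i+1}.\tag{2}$$

### 2.2 Workers' Task Selection

After $i$ ratings, the worker believes that her skill is $S_i$.

**Assumption 1.** *We have $S_i=g(\Theta_i)$, where $g:\mathcal M\to\mathcal S$ is non-decreasing and $g(\theta)=s$.*

She then chooses tasks with requirement $V_i=h(S_i)$, where $h:\mathcal S\to\mathcal S$ is non-decreasing and $h(s)=v$. Her expected data quality becomes

$$\tilde\Theta_i=\varphi(\Theta_i),\qquad\text{where }\varphi(x)\triangleq f(s,h(g(x))).$$

### 2.3 Requesters' Ratings

The next rating depends on both the score and the data quality, through a function $q:\mathcal M\times\mathcal M\to\mathcal M$:

$$\mathbb E[R_{i+1}\mid\mathcal H_i]=q(\Theta_i,\varphi(\Theta_i)),\qquad i\ge1.\tag{3}$$

**Assumption 2.** *The function $q(x,y)$ is strictly increasing in $y$, and $q(x,x)=x$.*

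In words, better data earn better ratings, and a score that matches the data causes no bias. Strictness is how we read "increasing" in [1], where it is contrasted with "non-decreasing". Without it, $q(x,y)=x$ would allow the score to stay at $R_1$ forever.

**Assumption 3.** *The functions $f(s,\cdot)$, $g$, $h$ and $q$ are Lipschitz.*

The bounded derivatives assumed in [1] imply Assumption 3. That paper also assumes that $q$ is non-decreasing in $x$ and that the first rating is unbiased. We need neither condition.

### 2.4 Technical Questions

The platform wants to know whether $\Theta_i\to\theta$. The worker wants to know whether her self-assessment and task choice become correct, and the requester whether the rating bias vanishes. Table 1 collects the symbols used to answer these questions.

**TABLE 1. Main Notations**

| Symbol | Meaning |
|---|---|
| $\theta$, $\Theta_i$ | true reliability, and score after $i$ ratings |
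| $R_i$, $a_i$ | the $i$th rating, and its normalized weight |
| $\varphi(x)$ | expected data quality when the score is $x$ |
| $q(x,y)$ | expected rating at score $x$ and quality $y$ |
| $\ell(x)$, $L_i$ | loss at score $x$, and $L_i=\ell(\Theta_i)$ |

## 3 Theoretical Analysis

We first condense the model into one loss function. We then show that the weighted losses have a finite sum, and that the tails of this sum control the individual losses.

### 3.1 Consequences of the Model

Define the *loss* as the error of the score multiplied by the amount by which the score exceeds the expected next rating:

$$\ell(x)\triangleq(x-\theta)\bigl(x-q(x,\varphi(x))\bigr),\qquad L_i\triangleq\ell(\Theta_i).\tag{4}$$

**Lemma 1.** *Under Assumptions 1–3, $\ell(\theta)=0$ and $\ell(x)>0$ for $x\ne\theta$. Moreover, $\ell$ is $K$-Lipschitz on $\mathcal M$ for some $K>0$.*

All proofs are in the appendices. Lemma 1 says that the expected correction always points toward $\theta$. In Example 1, the loss is $0.2\times0.05=0.01$. The correction may be very weak near $\theta$, and we assume no lower bound on its strength.

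### 3.2 Convergence to the True Reliability

Our first estimate comes from squaring the error $\Theta_i-\theta$.

**Lemma 2.** *Under Assumptions 1–3,*

$$\mathbb E\Bigl[\sum_{i=1}^\infty a_{i+1}L_i\Bigr]\le\frac{M^2}{2}\sum_{i=1}^\infty a_i^2.$$

Lemma 2 is the second-moment calculation of Robbins and Monro [10]. It limits the total weighted loss, but it does not by itself exclude rare large losses. Our second estimate excludes them by squaring the loss.

**Lemma 3.** *Let $b_i\ge0$, $c_i\ge0$ and $\kappa>0$. Suppose that $\sum_ic_i=\infty$ and $b_i-b_{i+1}\le\kappa c_i$ for all $i$. Then, for every $n$,*

$$b_n^2\le2\kappa\sum_{i=n}^\infty c_ib_i.$$

Lemma 3 is the quantitative form of Example 2. A graph that starts at height $b_n$ and descends with slope at most $\kappa$ must cover a triangle of area $b_n^2/(2\kappa)$. The two estimates together give the main theorem.

**Theorem 1 (Xie and Lui [1]).** *Suppose Assumptions 1–3 hold and*

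$$\sum_{i=1}^\infty a_i=\infty,\qquad\sum_{i=1}^\infty a_i^2<\infty.\tag{5}$$

*Then $\mathbb P[\lim_{i\to\infty}\Theta_i=\theta]=1$.*

Theorem 1 covers, for instance, the rules $\alpha_j=j^\mu$ with $\mu\ge0$ considered in [1], since these satisfy $1/i\le a_i\le(\mu+1)/i$. By continuity, it also answers the questions of the worker and the requester, as in [1, Corollary 1].

**Corollary 1.** *Under Assumptions 1–3 and Condition (5), $\bigl(S_i,V_i,\tilde\Theta_i,q(\Theta_i,\tilde\Theta_i)\bigr)\to(s,v,\theta,\theta)$ almost surely.*

### 3.3 Tolerance of Misbehaving Ratings

Now let an attacker replace each honest rating $R_i^\circ\in\mathcal M$ by a recorded rating $R_i\in\mathcal M$. The score is computed from the recorded ratings. Both sequences are adapted to a filtration $(\mathcal F_i)$, so the attacker may see the honest rating before acting. In place of (3), we assume

$$\mathbb E[R_{i+1}^\circ\mid\mathcal F_i]=q(\Theta_i,\varphi(\Theta_i)),\qquad i\ge1.\tag{6}$$

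**Theorem 2.** *In this setting, suppose Assumptions 1–3 and Condition (5) hold, and that*

$$\sum_{i=2}^\infty a_i|R_i-R_i^\circ|<\infty\quad\text{almost surely}.\tag{7}$$

*Then $\mathbb P[\lim_{i\to\infty}\Theta_i=\theta]=1$.*

Condition (7) holds when finitely many ratings are replaced, which is the case treated in [1, Theorem 3]. It also permits some unending attacks. Under the plain average, for example, the attacker may replace every rating whose index is a perfect square.

## 4 Related Work

The model, Theorem 1 and Corollary 1 are due to Xie and Lui [1]. Their main text prepares the theorem with four lemmas that put the score into the form required by stochastic approximation theory [2]. The details are in a supplementary file, which we have not consulted. Our argument uses none of their lemmas as an input, although our Lemma 1 checks the same monotonicity that underlies their Lemmas 1 and 4.

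Recursion (1) is a Robbins–Monro procedure [10], and its almost sure convergence has several classical proofs. Blum [3] and Derman and Sacks [4] prove that the accumulated noise converges and then analyze the perturbed recursion. Vajjha *et al.* [11] chose the proof in [4] for formal verification because of its brevity. Gladyshev [5] and Robbins and Siegmund [6] treat the squared error as an almost supermartingale. Their approach is short to apply, but it rests on the supermartingale convergence theorem. Recent work extends these results to more general noise and step sizes [12], [13]. All of these results allow unbounded noise. Ours does not, because it depends on the bound (2), which the rating model always satisfies.

The closest earlier argument is that of Li and Orabona [7, Theorem 1], for stochastic gradient descent with bounded gradients and noise. They bound a weighted series in expectation and then apply a lemma of Alber, Iusem and Solodov [8, Proposition 2], also proved by Mairal [9, Lemma A.5]. The lemma states that if $b_i,c_i\ge0$, $\sum c_i=\infty$, $\sum c_ib_i<\infty$ and $|b_{i+1}-b_i|\le\kappa c_i$, then $b_i\to0$. The proof in [9] supposes that $\limsup b_i>0$, constructs index sequences that delimit the excursions above a threshold, and bounds the movement during a late excursion to reach a contradiction. Li and Milzarek [14] use a similar construction. Our proof shares the two-stage plan of [7], and the simplification is in the second stage. Lemma 3 implies the lemma of [8], [9] at once, and its proof has no thresholds, index sequences or contradiction argument. Table 2 summarizes the comparison.

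**TABLE 2. What Each Proof Needs Beyond Second-Moment Estimates**

| Proof | Martingale limit theorem | Argument on sample paths |
|---|---|---|
| [3], [4] | convergence of the noise series | analysis of a perturbed recursion |
| [5], [6] | supermartingale convergence | identification of the limit |
| [7] with [9] | none | excursions and a contradiction |
| This paper | none | one telescoping sum |

Passing to a power of the quantity of interest is an old device. In continuous time, Tao [15] used it to give a simple substitute for Barbălat's lemma, and Lemma 3 is a discrete relative of that argument. Bottou [16] applies a second drift estimate to the squared gradient norm, and concludes with a quasi-martingale convergence theorem. We claim no priority for the device. Our contribution is its one-sided, pathwise use, which reduces the passage to almost sure convergence to a single sum.

## 5 Conclusion

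This paper gives an elementary proof of the convergence theorem of Xie and Lui. For bounded ratings under Assumptions 1–3 and Condition (5), one telescoping sum shows that the total weighted loss is almost surely finite. A second bounds each squared loss by a multiple of the total that remains. The second sum does not depend on how ratings are generated, so the argument extends to attacks of finite weighted distortion.

## Appendix A: Proof of the Main Theorem

**Proof of Lemma 1.** The function $\varphi$ is non-increasing, and $\varphi(\theta)=f(s,v)=\theta$. If $x>\theta$, then $\varphi(x)\le\theta<x$, so $q(x,\varphi(x))<q(x,x)=x$. Both factors in (4) are then positive. If $x<\theta$, the inequalities reverse and both factors are negative. Clearly $\ell(\theta)=0$. Finally, $\ell$ is built from bounded Lipschitz functions by compositions, differences and a product, so it is Lipschitz. ∎

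**Proof of Lemma 2.** Put $D_i\triangleq\Theta_i-\theta$. Subtracting $\theta$ from (1) and squaring gives

$$2a_{i+1}D_i(\Theta_i-R_{i+1})\le D_i^2-D_{i+1}^2+M^2a_{i+1}^2.\tag{8}$$

By (3), the conditional expectation of the left side given $\mathcal H_i$ is $2a_{i+1}L_i$. Take expectations and sum over $i\le n$. Since $D_1^2\le M^2=M^2a_1^2$, we obtain

$$2\,\mathbb E\Bigl[\sum_{i=1}^na_{i+1}L_i\Bigr]\le M^2\sum_{i=1}^{n+1}a_i^2.$$

Each $L_i$ is nonnegative, so we may let $n\to\infty$ by monotone convergence. ∎

**Proof of Lemma 3.** Because $(b_i-b_{i+1})^2\ge0$ and $b_i\ge0$,

$$b_i^2-b_{i+1}^2\le2b_i(b_i-b_{i+1})\le2\kappa c_ib_i.$$

Summing gives $b_n^2\le b_m^2+2\kappa\sum_{i\ge n}c_ib_i$ for every $m\ge n$. If the series diverges, there is nothing to prove. If it converges, then $\inf_{m\ge n}b_m=0$, because $\sum_ic_i=\infty$. ∎

**Proof of Theorem 1.** By Lemma 1 and (2), $L_i-L_{i+1}\le KMa_{i+1}$. Lemma 3 therefore gives, on every path,

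$$\ell(\Theta_n)^2\le2KM\sum_{i=n}^\infty a_{i+1}L_i.\tag{9}$$

By Lemma 2 and (5), the full series has finite mean, so it converges almost surely. Its tails then tend to zero, and $\ell(\Theta_n)\to0$. Every limit point of the bounded sequence $(\Theta_n)$ is thus a zero of the continuous function $\ell$. The only zero is $\theta$. ∎

## Appendix B: Proof of Theorem 2

Inequalities (8) and (9) hold for arbitrary recorded ratings in $\mathcal M$. It therefore suffices to show that $\sum_ia_{i+1}L_i<\infty$ almost surely.

Let $C_i\triangleq\sum_{j=2}^ia_j|R_j-R_j^\circ|$, so that $C_1=0$. Since $|D_i|\le M$, inequality (8) gives

$$2a_{i+1}D_i(\Theta_i-R_{i+1}^\circ)\le D_i^2-D_{i+1}^2+M^2a_{i+1}^2+2M(C_{i+1}-C_i).$$

Fix an integer $k\ge1$. Multiply by the $\mathcal F_i$-measurable indicator $I_i\triangleq\mathbf 1\{C_i\le k\}$ and sum over $i\le n$. The indices with $I_i=1$ form an initial segment $\{1,\ldots,m\}$, and $C_{m+1}\le k+M$. The right side therefore telescopes to at most

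$$B_k\triangleq M^2\sum_{i=1}^\infty a_i^2+2M(k+M)<\infty.$$

Taking expectations with (6) and letting $n\to\infty$ gives

$$2\,\mathbb E\Bigl[\sum_{i=1}^\infty I_ia_{i+1}L_i\Bigr]\le B_k.$$

Hence $\sum_ia_{i+1}L_i$ is almost surely finite on the event $\{\sup_iC_i\le k\}$. By (7), the union of these events over $k$ has probability one. ∎

## References

[1] H. Xie and J. C. S. Lui, "Quantifying worker reliability for crowdsensing applications: Robust feedback rating and convergence," *IEEE Trans. Mobile Comput.*, vol. 22, no. 1, 2023, doi: 10.1109/TMC.2021.3072477.

[2] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*. New York, NY, USA: Springer, 2003.

[3] J. R. Blum, "Approximation methods which converge with probability one," *Ann. Math. Statist.*, vol. 25, pp. 382–386, 1954.

[4] C. Derman and J. Sacks, "On Dvoretzky's stochastic approximation theorem," *Ann. Math. Statist.*, vol. 30, pp. 601–606, 1959.

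[5] E. G. Gladyshev, "On stochastic approximation," *Theory Probab. Appl.*, vol. 10, pp. 275–278, 1965.

[6] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York, NY, USA: Academic Press, 1971, pp. 233–257.

[7] X. Li and F. Orabona, "On the convergence of stochastic gradient descent with adaptive stepsizes," in *Proc. AISTATS*, 2019, *arXiv:1805.08114*.

[8] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Math. Program.*, vol. 81, pp. 23–35, 1998.

[9] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," in *Proc. NIPS*, 2013, *arXiv:1306.4650*.

[10] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, pp. 400–407, 1951.

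[11] K. Vajjha, B. Trager, A. Shinnar, and V. Pestun, "Formalization of a stochastic approximation theorem," in *Proc. ITP*, 2022, *arXiv:2202.05959*.

[12] R. L. Karandikar, B. V. Rao, and M. Vidyasagar, "Revisiting stochastic approximation and stochastic gradient descent," 2025, *arXiv:2505.11343*.

[13] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri, "Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size," 2026, *arXiv:2602.10580*.

[14] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," in *Proc. NeurIPS*, 2022, *arXiv:2206.03907*.

[15] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Trans. Autom. Control*, vol. 42, no. 5, p. 698, 1997.

[16] L. Bottou, "Online learning and stochastic approximations," in *On-Line Learning in Neural Networks*, D. Saad, Ed. Cambridge, U.K.: Cambridge Univ. Press, 1998.
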